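\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\mbb}{\mathbb}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\tl}{^{\sim}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\pro}{pro}
\DeclareMathOperator{\dual}{dual}
\DeclareMathOperator{\sti}{sti}
\DeclareMathOperator*{\ext}{ext}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf A short convergence proof\\ for Shary's point splitting methods\\
for interval linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns formal solutions of a square interval system $\mbf{A}x=\mbf{b}$ in
Kaucher arithmetic. S.P.\,Shary described two ways of splitting an absolutely regular
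point matrix $G$ off $\mbf{A}$. He proved that, if a certain spectral radius is less
than one, the system has a unique formal solution and the corresponding iteration
converges to it. We derive this theorem directly from the definition of interval
multiplication, by means of one identity for real numbers. The same argument handles
both splittings, and it applies to every absolutely regular $G$ that satisfies the
spectral radius condition.
\end{abstract}

\section{Introduction}

We consider a system of interval linear equations
\begin{equation}
\label{System}
\mbf{A}x=\mbf{b},
\end{equation}
in which the $n\times n$-matrix $\mbf{A}=(\mbf{a}_{ij})$ and the $n$-vector $\mbf{b}$
have entries in Kaucher arithmetic $\mbb{KR}$ \cite{Kaucher-80}. Proper and improper
entries may be mixed in any way.

\begin{definition}
A \textsl{formal solution} of \eqref{System} is a vector $\mbf{x}\in\mbb{KR}^n$ such
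that $\sum_j\mbf{a}_{ij}\mbf{x}_j=\mbf{b}_i$ holds in $\mbb{KR}$ for every $i$.
\end{definition}

Such solutions, also called algebraic, appear in the work of H.\,Ratschek and W.\,Sauer
\cite{RatschSau}, and they serve to estimate solution sets of interval systems
\cite{Shary-96}. Their existence and uniqueness were studied by A.V.\,Lakeyev
\cite{Lakeyev}. Iterations of Jacobi type for computing them go back to V.\,Zyuzin (see
the account in \cite{Shary-19}), and were taken up by L.\,Kupriyanova \cite{Kupriyanova}
and S.\,Markov \cite{Markov}.

The work closest to ours is that of S.P.\,Shary \cite{Shary-19}, who splits a whole point
matrix $G$ off $\mbf{A}$. Two distributivity laws give him two choices of $G$ and two
iterations. The convergence theorem proved in that paper
\cite[Section~5.2, Theorem~4]{Shary-19} states that, for absolutely regular $G$, the
spectral radius condition \eqref{Rho} below implies unique solvability and convergence.
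His proof, the only one known to us, treats the first iteration by means of a specially
built vector-valued metric, the Lipschitz property of interval multiplication, the
Frobenius formulas for block inverses and Schr\"oder's fixed-point theorem. The second
iteration is left to a closing remark (see Example~\ref{Slip}).

Our purpose is to give a simpler proof, which quotes none of these tools and neither
distributivity law. The idea is to subtract $G\mbf{x}$ from $\mbf{Ax}$ and to estimate the
difference as it stands, without first converting it into a product. The identity
\begin{equation}
\label{Key}
|t^+-g^+|+|t^--g^-|=|t-g|,\qquad t,g\in\mbb{R},
\end{equation}
does this for all signs at once. As a result, the two iterations become one, and the
entrywise restrictions on $G$ disappear. The proof remains a contraction argument, now
in the ordinary maximum norm. We take from \cite{Shary-19} the coordinates of
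Section~\ref{TheorySect} and the idea of using the block symmetry of the inverse matrix.

Bold letters stand for interval objects, and $t^\pm=\max\{\pm t,0\}$. Moduli, positive
and negative parts, and inequalities are applied to vectors and matrices entrywise. We
write $\|\cdot\|$ for the maximum norm and its operator norm, and $\rho$ for the spectral
radius.

\section{Kaucher interval arithmetic}

This section only recalls definitions. An interval
$\mbf{a}=[\un{\mbf{a}},\ov{\mbf{a}}]\in\mbb{KR}$ is any pair of real numbers. It is
\emph{proper} if $\un{\mbf{a}}\le\ov{\mbf{a}}$ and \emph{improper} otherwise. The segment
between its endpoints is $\pro\mbf{a}$, and
\[
\dual\mbf{a}=[\ov{\mbf{a}},\un{\mbf{a}}],\qquad
|\mbf{a}|=\max\{|\un{\mbf{a}}|,|\ov{\mbf{a}}|\},\qquad
\mbf{a}-g=[\un{\mbf{a}}-g,\ov{\mbf{a}}-g]\quad(g\in\mbb{R}).
\]
Addition and its inverse operation $\ominus$ act on each endpoint separately. For real
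$t$, the interval $t\mbf{x}$ is $[t\un{\mbf{x}},t\ov{\mbf{x}}]$ if $t\ge0$, and
$[t\ov{\mbf{x}},t\un{\mbf{x}}]$ if $t<0$. The join $\bigvee$ of a bounded family of
intervals takes the infimum of the left endpoints and the supremum of the right ones, and
the meet $\bigwedge$ does the opposite. Multiplication is defined by
\begin{equation}
\label{Product}
\mbf{a}\mbf{x}=\bigvee_{t\in\pro\mbf{a}}t\mbf{x}\quad\text{for proper }\mbf{a},
\qquad
\mbf{a}\mbf{x}=\bigwedge_{t\in\pro\mbf{a}}t\mbf{x}\quad\text{for improper }\mbf{a}.
\end{equation}
This is E.\,Kaucher's formula \cite{Kaucher-73}, from which the multiplication table is
obtained in \cite[formula~(17) and Table~1]{Shary-19}. There, $t\mbf{x}$ is written out as
the join (for proper $\mbf{x}$) or the meet (for improper $\mbf{x}$) of the numbers
$t\xi$, $\xi\in\pro\mbf{x}$.

\section{Standard immersion and extended multiplier matrices}
\label{TheorySect}

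\begin{definition}[see \cite{Shary-19}]
The \textsl{standard immersion} $\sti:\mbb{KR}^n\to\mbb{R}^{2n}$ and the
\textsl{extended multiplier matrix} of $Q\in\mbb{R}^{n\times n}$ are
\[
\sti\mbf{x}=\begin{pmatrix}-\un{\mbf{x}}\\ \ov{\mbf{x}}\end{pmatrix},
\qquad
Q\tl=\begin{pmatrix}Q^+&Q^-\\ Q^-&Q^+\end{pmatrix}.
\]
The matrix $Q$ is \textsl{absolutely regular} if $Q\tl$ is invertible.
\end{definition}

The map $\sti$ is an additive bijection, and it turns joins and meets into componentwise
suprema and infima. If $\mbf{x}$ is a single interval with $\sti\mbf{x}=(u,v)$, then the
definition of $t\mbf{x}$ reads
\[
\sti(t\mbf{x})=(\,t^+u+t^-v,\ t^-u+t^+v\,).
\]
Summing such terms gives $\sti(Q\mbf{x})=Q\tl\sti\mbf{x}$ for interval vectors. For a
single interval, \eqref{Product} becomes
\begin{equation}
\label{StiProduct}
\sti(\mbf{a}\mbf{x})=\ext_{t\in\pro\mbf{a}}\,(\,t^+u+t^-v,\ t^-u+t^+v\,),
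\end{equation}
where $\ext$ is the componentwise maximum if $\mbf{a}$ is proper, and the componentwise
minimum otherwise.

\section{Stationary single-step iterative methods}

\subsection{General approach: splitting by subtraction}

Fix any absolutely regular $G=(g_{ij})\in\mbb{R}^{n\times n}$, and put
\[
V=(G\tl)^{-1},\qquad \mbf{H}=(\mbf{h}_{ij})=\mbf{A}-G,\qquad
\HH(\mbf{x})=\mbf{Ax}\ominus G\mbf{x}.
\]
Thus $\HH$ is the only map for which $\mbf{Ax}=G\mbf{x}+\HH(\mbf{x})$ holds identically.
The iteration associated with this splitting is
\begin{equation}
\label{Iteration}
x^{(k+1)}\gets T(x^{(k)}),\qquad
T(x)=V\sti\bigl(\mbf{b}\ominus\HH(\sti^{-1}x)\bigr).
\end{equation}

\begin{theorem}
\label{Main}
Let $\mbf{A}\in\mbb{KR}^{n\times n}$, $\mbf{b}\in\mbb{KR}^n$, and let $G$ be an absolutely
regular matrix such that
\begin{equation}
\label{Rho}
\rho(M)<1,\qquad\text{where }\ M=|V|\,|\mbf{H}|\tl.
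\end{equation}
Then \eqref{System} has exactly one formal solution $\mbf{x}^*$, and iteration
\eqref{Iteration} converges to $\sti\mbf{x}^*$ from every $x^{(0)}\in\mbb{R}^{2n}$.
\end{theorem}

The proof rests on the following one-dimensional estimate. For $g=0$, it is the known
Lipschitz property of multiplication.

\begin{proposition}
\label{Scalar}
For all $\mbf{a},\mbf{x},\mbf{y}\in\mbb{KR}$ and $g\in\mbb{R}$,
\[
\bigl|(\mbf{ax}\ominus g\mbf{x})\ominus(\mbf{ay}\ominus g\mbf{y})\bigr|
\ \le\ |\mbf{a}-g|\;|\mbf{x}\ominus\mbf{y}|.
\]
\end{proposition}

\begin{proof}
Put $p_t=t^+-g^+$ and $q_t=t^--g^-$. The vector $\sti(g\mbf{x})$ does not depend on $t$,
so it can be subtracted under the extremum in \eqref{StiProduct}:
\begin{equation}
\label{Remainder}
\sti(\mbf{ax}\ominus g\mbf{x})=\ext_{t\in\pro\mbf{a}}\,(\,p_tu+q_tv,\ q_tu+p_tv\,).
\end{equation}
Since $t^+$ is nondecreasing and $t^-$ is nonincreasing, $p_tq_t\le0$. Hence
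$|p_t|+|q_t|=|p_t-q_t|=|t-g|$, which is \eqref{Key}. Also, $|t-g|\le|\mbf{a}-g|$ on
$\pro\mbf{a}$. Replacing $\mbf{x}$ by $\mbf{y}$ changes each of $u,v$ by at most
$|\mbf{x}\ominus\mbf{y}|$. It therefore changes every linear form in \eqref{Remainder} by
at most $|\mbf{a}-g|\,|\mbf{x}\ominus\mbf{y}|$, and the same is then true of their maxima
and minima over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
Write $x=\sti\mbf{x}$ and $y=\sti\mbf{y}$. As $V\sti(G\mbf{x})=x$, we have
\begin{equation}
\label{Chord}
T(x)=x+V\sti(\mbf{b}\ominus\mbf{Ax}).
\end{equation}
So $x$ is a fixed point of $T$ exactly when $\mbf{x}$ is a formal solution.

Let $J$ be the permutation matrix that exchanges the two halves of a vector in
$\mbb{R}^{2n}$. Every matrix $Q\tl$ commutes with $J$. This property is preserved by
inverses, entrywise moduli and products, so $M$ commutes with $J$. We claim that
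\begin{equation}
\label{Step}
|x-y|\le w=Jw\quad\Longrightarrow\quad |T(x)-T(y)|\le Mw=JMw.
\end{equation}
Indeed, the premise says that $w=(d,d)$ with $|\mbf{x}\ominus\mbf{y}|\le d$. Summing
Proposition~\ref{Scalar} along each row gives
$|\HH(\mbf{x})\ominus\HH(\mbf{y})|\le|\mbf{H}|\,d$, that is,
$|\sti\HH(\mbf{x})-\sti\HH(\mbf{y})|\le|\mbf{H}|\tl w$. By \eqref{Iteration},
multiplication by $|V|$ proves the claim.

Apply \eqref{Step} $k$ times, starting from $w=\|x-y\|\,(1,\dots,1)^\top$. This yields
\begin{equation}
\label{Powers}
\|T^k(x)-T^k(y)\|\le\|M^k\|\,\|x-y\|.
\end{equation}
The series $\sum_k\|M^k\|$ converges, because $\|M^k\|^{1/k}\to\rho(M)<1$. Taking $y=T(x)$
in \eqref{Powers} shows that the sequence $T^k(x)$ has summable increments, and so
converges. Its limit is a fixed point, since $T$ is continuous by \eqref{Powers}. Finally,
any two fixed points coincide, by \eqref{Powers} with $k\to\infty$.
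\end{proof}

The passage from \eqref{Powers} to the conclusion is the classical argument of
J.\,Weissinger \cite{Weissinger}. Formula \eqref{Chord} identifies the iteration as a
parallel-chord method \cite{OrtRhein}. Estimating an extremum of linear forms one form at
a time is a familiar device from dynamic programming. Expressions for the Kaucher product
through positive and negative parts, different from \eqref{StiProduct}, are due to
Lakeyev \cite{Lakeyev}.

\subsection{The two distributive splittings}

It remains to match \eqref{Iteration} with the explicit formulas of \cite{Shary-19}. Let
$\lfloor\mbf{a}\rfloor$ be the point of $\pro\mbf{a}$ nearest to zero. Let
$\lceil\mbf{a}\rceil$ be the point of $\pro\mbf{a}$ farthest from zero if
$0\notin\pro\mbf{a}$, and zero otherwise. (If zero is an endpoint of $\mbf{a}$, taking the
farthest point works equally well below.) Shary's two iterations are \eqref{Iteration}
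with the following choices of $G$, and with the following expressions in place of
$\HH(\mbf{x})$:
\begin{itemize}
\item[(I)] each $g_{ij}$ lies between $0$ and $\lfloor\mbf{a}_{ij}\rfloor$, and the
expression is $\mbf{Hx}$;
\item[(II)] $g_{ij}=\lceil\mbf{a}_{ij}\rceil$, and the expression has the components
\[
\sum_{j:\,g_{ij}=0}\mbf{h}_{ij}\,\mbf{x}_j\ +\sum_{j:\,g_{ij}\ne0}\mbf{h}_{ij}\dual\mbf{x}_j .
\]
\end{itemize}
The second is the method \texttt{ARMSplit}.\footnote{For this method, \cite{Shary-19}
prints $\mbf{H}=\lceil\mbf{A}\rceil-G$, which would be zero. The identity displayed just
before that definition shows that $\mbf{H}=\mbf{A}-G$ is meant.}

\begin{corollary}[Shary's theorem]
Let $G$ be absolutely regular and chosen as in {\rm(I)} or {\rm(II)}, and let \eqref{Rho}
hold. Then \eqref{System} has exactly one formal solution $\mbf{x}^*$, and the
corresponding iteration converges to $\sti\mbf{x}^*$ from every starting vector.
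\end{corollary}

\begin{proof}
By Theorem~\ref{Main}, it suffices to check, term by term, that both expressions equal
$\mbf{Ax}\ominus G\mbf{x}$. Drop the indices. As $t$ runs over $\pro\mbf{a}$, the number
$s=t-g$ runs over $\pro\mbf{h}$, and $\mbf{h}$ is proper exactly when $\mbf{a}$ is. We
compare \eqref{Remainder} with \eqref{StiProduct} written for $\mbf{h}$.

In (I), and in (II) when $g=0$, the number $g$ lies between $0$ and $t$. Then
$(p_t,q_t)=(s^+,s^-)$, so \eqref{Remainder} equals $\sti(\mbf{hx})$. In (II) when $g\ne0$,
the number $t$ lies between $0$ and $g$. Then $(p_t,q_t)=(-s^-,-s^+)$. Since
$\sti(\dual\mbf{x})=(-v,-u)$, in this case \eqref{Remainder} equals
$\sti(\mbf{h}\dual\mbf{x})$.
\end{proof}

\section{Numerical examples}

Neither example is used in the proofs above.

\begin{example}
\label{Slip}
In \cite{Shary-19}, the proof is carried over from (I) to (II) by the assertion
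$|\HH(\mbf{x})|=|\mbf{Hx}|$. This equality can fail. For $n=1$, $\mbf{A}=[1,2]$, $G=2$ and
$\mbf{x}=[-1,1]$, we find
\[
\HH(\mbf{x})=[-2,2]\ominus[-2,2]=0,\qquad \mbf{Hx}=[-1,0]\cdot[-1,1]=[-1,1].
\]
The slip is easily repaired, since dualization preserves distances. With
Proposition~\ref{Scalar}, no transfer from one method to the other is needed.
\end{example}

\begin{example}
The free choice of $G$ in Theorem~\ref{Main} can be useful. Let
\[
\mbf{A}=\begin{pmatrix}1&1\\ {[1,3]}&{[4,6]}\end{pmatrix},\qquad
G=\begin{pmatrix}1&1\\ \gamma&\gamma+3\end{pmatrix},\qquad 1\le\gamma\le3 .
\]
Here $G\ge0$ and $\det G=3$, so $G$ is absolutely regular. The matrix $M$ is block
diagonal, with both blocks equal to
\[
|G^{-1}|\,|\mbf{H}|=\frac{1+|\gamma-2|}{3}\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
The choices $G=\lfloor\mbf{A}\rfloor$ ($\gamma=1$) and $G=\lceil\mbf{A}\rceil$ ($\gamma=3$)
both give $\rho(M)=4/3$, so condition \eqref{Rho} fails for them. The midpoint matrix
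($\gamma=2$) is of neither type (I) nor type (II), and it gives $\rho(M)=2/3$. Hence the
system has a unique formal solution for every $\mbf{b}$, and iteration \eqref{Iteration}
with the midpoint matrix converges to its immersion.
\end{example}

\end{document}
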